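\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{hypo}{Hypothesis}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{Sparse polynomial feedback laws reproduce every open loop solver on average, for polynomial systems with at least two controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial feedback laws can be learned by minimizing the closed loop cost, averaged over initial times and states. We determine when this ansatz is free of the curse of dimensionality. The dynamics is polynomial of fixed degree and one-sided Lipschitz, at least two coordinates are actuated directly, and the control cost is quadratic. We prove that the controls returned by any open loop algorithm, given as a Boolean circuit of size $S$, are reproduced with mean error $\eps$ by a feedback law from a fixed space of monomials. The dimension of this space is polynomial in $S$, $1/\eps$ and a bound for the data. A converse also holds. Hence, for polynomially bounded data, the ansatz overcomes the curse of dimensionality exactly when the open loop problem can be solved on average by circuits of polynomial size. In that case polynomially many training points suffice for global minimizers. This covers problems with non-smooth value functions, and problems whose optimal feedback cannot be approximated in $L^2$ with $2^{d-2}$ monomials. The results concern the exact, noise-free closed loop. They do not assert that a training algorithm converges.
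\end{abstract}

\section{Introduction}

Optimal feedback laws are described by the Hamilton-Jacobi-Bellman equation, and the effort of solving this equation on a grid grows exponentially with the state dimension $d$. An alternative is to choose the feedback law in a parametrized family by minimizing its cost, averaged over initial conditions. This was done with neural networks by Kunisch and Walter \cite{KW1,KW2} and with monomials by Kunisch, V\'asquez-Varas and Walter \cite{KVW}. Kunisch and V\'asquez-Varas \cite{KV} treated finite horizon problems with monomials, averaging over the initial time as well, and reported good results in dimensions up to 40.

The existing theory does not say when this method avoids the curse of dimensionality. The error bound in \cite{KV} is the $C^1$ distance from a smooth value function to the ansatz space. Later results cover non-smooth value functions \cite{KV2,KV3}, but give no polynomial bound in $d$. Dimension independent rates for sparse polynomials are available for holomorphic functions whose variables have decaying importance \cite{ABDM}. For neural networks, polynomial bounds are known under several structural assumptions: representation formulas \cite{DLM}, compositional convex problems \cite{KG,GKKS}, decaying sensitivity \cite{SSKG}, and certain controlled diffusions \cite{GH}. Many of them rest on the ability of a deep network to imitate an algorithm, see also \cite{KBK}. A linear combination of monomials has no layers and seems to lack this ability. Which of the two ansatz classes is more effective was asked in the conclusion of \cite{AKK}.

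In the present work we show that the closed loop supplies the missing layers. We assume that the dynamics is polynomial of fixed degree and one-sided Lipschitz, and that at least two coordinates are actuated (Hypothesis \ref{hyp}). Theorem \ref{th:main} states that any algorithm which maps initial data to open loop controls is reproduced, in the mean, by a polynomial feedback law. The number of monomials is polynomial in the size of the algorithm, the inverse accuracy and a bound for the data. The algorithm can be a descent method, a combinatorial method, or a simulation with a neural network controller of any depth. Theorem \ref{th:converse} gives the converse. Thus, up to polynomial factors and for the averaged cost, monomial feedback laws are exactly as expressive as open loop computation. This cannot be deduced from approximation of the value function. Proposition \ref{pr:gap} gives a smooth problem for which approximating the optimal feedback takes exponentially many monomials, whereas nearly optimal cost takes polynomially many.

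The proof uses several known ideas. Storing a stack in the digits of a real number is due to Moore \cite{Moore} and to Siegelmann and Sontag \cite{SS}. Flows which update two registers alternately appear in \cite{Branicky}. Polynomial differential equations simulate Turing machines \cite{BGP,CMP}, and those of polynomial length characterize polynomial time \cite{BGP}. Our converse uses the same high order Taylor method as that characterization. Hiding information in small digits at little cost is known in decentralized control \cite{SA}. We also use smoothed sliding modes \cite{Utkin}, and we contract cells to points before transporting them, in the spirit of \cite{BG,RZ}. In the simulation results just quoted, the state space, the vector field and the encoded initial state are chosen freely. Here the plant is prescribed and no state can be added. Only the actuated components can be changed, and only by a gradient. The initial time and state are not prepared, and the computation must have almost no effect on the cost.

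The paper is organized as follows. Section \ref{sec:control} introduces the control problem and open loop solvers. Section \ref{sec:learning} contains the learning problem and the main results. The polynomial building blocks are given in Section \ref{sec:rules}, and the feedback law is assembled in Section \ref{sec:construction}. Section \ref{sec:converse} treats the converse and finite training sets, and Section \ref{sec:examples} presents three examples.

Concerning notation, $|\cdot|$ is the Euclidean norm and $|\cdot|_p$ the $p$-norm. The first $m$ components of a state $y$ are denoted by $x$. The letter $C$ stands for constants, often exponents, which depend only on the degree $q$ in Hypothesis \ref{hyp}. The same holds for the constants implied by $O(\cdot)$.

\section{Control problem and open loop solvers}\label{sec:control}

Let $\omega=(-1,1)^d$ and let $\mu$ be the uniform probability measure on $(0,1)\times\omega$. For $(t_0,y_0)$ in this set we minimize
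\begin{equation}
J(t_0,y_0,u)=\int_{t_0}^1\Big(\ell(t,y)+\frac\beta2|u|^2\Big)dt+g(y(1))
\end{equation}
over $u\in L^2((t_0,1);\R^m)$, subject to
\begin{equation}\label{eq:state}
y'=f(t,y)+Bu,\qquad y(t_0)=y_0 .
\end{equation}
The value function is $V(t_0,y_0)=\inf_uJ(t_0,y_0,u)$, and we set $\cJ^*=\int V\,d\mu$.

\begin{hypo}\label{hyp}
There are an integer $q\ge2$ and a number $L\ge2$ with the following properties.
\begin{itemize}
\item[(a)] $2\le m\le d$, $Bu=(u,0)$, and $1/L\le\beta\le L$.
\item[(b)] The components of $f$ are polynomials in $(t,y)$ of degree at most $q$, with coefficients in $[-L,L]$. For $t\in[0,1]$ and $y,\bar y\in\R^d$,
\begin{equation}\label{eq:osl}
(f(t,y)-f(t,\bar y))^\top(y-\bar y)\le(\log L)\,|y-\bar y|^2 .
\end{equation}
\item[(c)] $\ell$ and $g$ are continuous and non-negative. For each $R\ge1$, on the set $|y|\le R$ they are bounded by $LR^q$ and Lipschitz in $y$ with constant $LR^q$.
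\end{itemize}
\end{hypo}

Any $B$ of full column rank takes the form (a) after a linear change of coordinates, to which $\omega$ and the hypothesis then refer. No convexity, controllability or global Lipschitz condition is required. For instance, a finite difference discretization of the one-dimensional Allen-Cahn equation, with controls at two or more nodes, satisfies (a) and (b) with $q=3$ and $L$ of order $d^2$.

\begin{lemma}\label{le:basic}
Let Hypothesis \ref{hyp} hold. Let $y,\bar y$ solve \eqref{eq:state} on an interval $[t_0,t_1]\subset[0,1]$, with controls $u,\bar u$ and initial values $y_0,\bar y_0$. For $E\ge1$ set $R_E=(q+2)L^2d+LE$.
\begin{itemize}
\item[(i)] If $y_0\in\overline\omega$ and $\norm u_{L^2}\le E$, then $|y(t)|<R_E$ for all $t$.
\item[(ii)] $\norm{y-\bar y}_{L^\infty}\le L(|y_0-\bar y_0|+\norm{Bu-B\bar u}_{L^1})$. This remains true if $Bu$ and $B\bar u$ are replaced by arbitrary forcing terms with values in $\R^d$.
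\item[(iii)] If $y_0=\bar y_0$ and both states remain in $[-R,R]^d$, $R\ge 1$, then
\[
\norm{y-\bar y}_{L^\infty}+\norm{u-\bar u}_{L^2}\le(LdR)^C\norm{x'-\bar x'}_{L^2}.
\]
\item[(iv)] If $t_1=1$, $y_0,\bar y_0\in\overline\omega$ and $\norm u_{L^2},\norm{\bar u}_{L^2}\le E$, then
\[
|J(t_0,y_0,u)-J(t_0,\bar y_0,\bar u)|\le(LdE)^C\big(|y_0-\bar y_0|+\norm{u-\bar u}_{L^2}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Claims (i) and (ii) follow from \eqref{eq:osl}, Gronwall's inequality and $|f(t,0)|\le(q+1)L\sqrt d$. Together with Hypothesis \ref{hyp}(c) they give (iv). For (iii) write $y=(x,z)$ and $\bar y=(\bar x,\bar z)$. Applying \eqref{eq:osl} to $(x,z)$ and $(x,\bar z)$ gives
\[
\tfrac{d}{dt}|z-\bar z|\le(\log L)|z-\bar z|+(LdR)^C|x-\bar x| .
\]
This bounds $y-\bar y$. The bound for the controls follows from $u=x'-B^\top f(t,y)$.
\end{proof}

We describe open loop algorithms by Boolean circuits, whose gates have at most two inputs.

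\begin{defi}
Let $N$ be a power of two, and divide $(0,1)\times\omega$ into cubes of side $1/N$, called cells. A \emph{solver} $\Pi$ is a Boolean circuit which receives the binary index of the cell containing $(t_0,y_0)$. It returns, in binary, a function which is constant on each interval $(l/N,(l+1)/N)$, $0\le l<N$, and has values in $(N^{-1}\Z\cap[-N,N])^m$. The restriction of this function to $(t_0,1)$ is denoted by $\Pi(t_0,y_0)$, and
\[
\cJ(\Pi)=\int J(t_0,y_0,\Pi(t_0,y_0))\,d\mu .
\]
The \emph{size} $S$ of $\Pi$ is the number of its inputs, gates and outputs. In particular $S\ge\max\{d,N\}$.
\end{defi}

A solver is not required to return optimal controls. Any algorithm can be written as a circuit whose size is polynomial in its running time and in the length of its stored data \cite[Chapter 6]{AB}. Thus a prescribed number of gradient steps for a discretized open loop problem defines a solver. So does an Euler simulation of the closed loop with a neural network or a tensor train, evaluated in finite precision.

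\section{Statement of the learning problem and main results}\label{sec:learning}

As in \cite{KV}, a function $v(t,y)$ defines the feedback law $U_v=-\frac1\beta B^\top\nabla_yv$ and the closed loop
\[
y'=F_v(t,y):=f(t,y)+BU_v(t,y),\qquad y(t_0)=y_0 .
\]
We write $u_v(t_0,y_0)$ for the control $t\mapsto U_v(t,y(t))$, and set
\[
\cV(t_0,y_0,v)=J(t_0,y_0,u_v(t_0,y_0)),\qquad \cJ(v)=\int\cV(t_0,y_0,v)\,d\mu .
\]
Then $\cJ(v)-\cJ^*=\norm{\cV(\cdot,\cdot,v)-V}_{L^1(\mu)}$.

Let $\cP_n$ be spanned by the monomials $t^ky^\alpha$ of total degree at most $n$ which contain at most $q+1$ different state variables, at least one of them among $y_1,\dots,y_m$. Monomials without these variables do not affect $U_v$. The space does not depend on $f$, $\ell$ or $g$, and
\begin{equation}\label{eq:dim}
\dim\cP_n\le(n+1)(dn+1)^{q+1}.
\end{equation}
Its spatial multi-indices belong to the hyperbolic cross of order $(n+1)^{q+1}$.

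In \cite{KV} a feedback law is admissible if its trajectories stay in a bounded domain. We use an explicit sufficient condition for this. With $\Omega_E=(-R_E,R_E)^d$, put
\[
\norm v_E^2=\int_0^1\max_{y\in\overline\Omega_E}|U_v(t,y)|^2dt,\qquad
\cA_n=\bigcup_{E=1}^n\{v\in\cP_n:\ \norm v_E\le E\}.
\]
Each $\norm\cdot_E$ is a norm on $\cP_n$, so $\cA_n$ is compact. If $\norm v_E\le E$, Lemma \ref{le:basic}(i) shows that every closed loop trajectory starting in $\overline\omega$ stays in $\Omega_E$ up to time 1, and that its control has $L^2$ norm at most $E$. The learning problem is to minimize $\cJ$ over $\cA_n$.

\begin{theo}\label{th:main}
Let Hypothesis \ref{hyp} hold, let $\Pi$ be a solver of size $S$, and let $\eps\in(0,1)$. Then there exist $n\le(LS/\eps)^C$ and $v\in\cA_n$ such that
\[
\int\norm{u_v(t_0,y_0)-\Pi(t_0,y_0)}_{L^2(t_0,1)}d\mu\le\eps
\qquad\text{and}\qquad|\cJ(v)-\cJ(\Pi)|\le\eps .
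\]
In particular $v$ has at most $(LS/\eps)^C$ monomials. The exponents depend only on $q$.
\end{theo}

\begin{theo}\label{th:converse}
Let Hypothesis \ref{hyp} hold, $v\in\cA_n$ and $\eps\in(0,1)$. Then there is a solver $\Pi$ of size at most $(Ldn/\eps)^C$ with $\cJ(\Pi)\le\cJ(v)+\eps$.
\end{theo}

In computations $\mu$ is replaced by a training set $\{(t_0^i,y_0^i)\}_{i=1}^{N_s}$. Denoting by $v_\theta$ the polynomial with coefficient vector $\theta$, and using the penalty of \cite{KV} with $r\in[0,1]$, we obtain
\begin{equation}\label{eq:erm}
\min_{v_\theta\in\cA_n}\ \frac1{N_s}\sum_{i=1}^{N_s}\cV(t_0^i,y_0^i,v_\theta)+\gamma\Big(\frac{1-r}2|\theta|^2+r|\theta|_1\Big).
\end{equation}

\begin{theo}\label{th:sample}
Let Hypothesis \ref{hyp} hold and $\eps,\kappa\in(0,1)$. Let the training points be independent with law $\mu$, and let
\[
N_s\ge(Ldn/\eps)^C\log(2/\kappa),\qquad0\le\gamma\le\exp\big(-(Ldn/\eps)^C\big).
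\]
With probability at least $1-\kappa$, every global minimizer $\hat v$ of \eqref{eq:erm} satisfies $\cJ(\hat v)\le\min_{\cA_n}\cJ+\eps$.
\end{theo}

These theorems and \eqref{eq:dim} immediately give the following characterization.

\begin{coro}\label{co:equiv}
Consider a family of control problems, indexed by the dimension $d$, which satisfy Hypothesis \ref{hyp} with a fixed $q$ and with $L$ bounded by a polynomial in $d$. The following are equivalent.
\begin{itemize}
\item[(i)] For all $d$ and $\eps$ there is a solver of size polynomial in $d$ and $1/\eps$ with $\cJ(\Pi)\le\cJ^*+\eps$.
\item[(ii)] For all $d$ and $\eps$ there is a degree $n$, polynomial in $d$ and $1/\eps$, with $\min_{\cA_n}\cJ\le\cJ^*+\eps$.
\end{itemize}
If they hold and $\gamma$ is as in Theorem \ref{th:sample}, then polynomially many coefficients and training points make every global minimizer of \eqref{eq:erm} $2\eps$-optimal for $\cJ$ with high probability.
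\end{coro}

\begin{rem}
Theorem \ref{th:main} fails for $m=1$. Take $d=1$, $f=0$ and the solver $u=-4\operatorname{sign}y_0$. For $t_0<1/2$ it sends positive initial states below $-1$ and negative ones above $1$, whereas a closed loop flow preserves order. We do not know whether Corollary \ref{co:equiv} holds for $m=1$.
\end{rem}

\begin{rem}
The feedback law in Theorem \ref{th:main} stores information in exponentially small digits of $y_1$. We do not claim that it tolerates noise or a coarse time discretization. Its purpose is to bound the optimal value of the learning problem.
\end{rem}

\section{Polynomial switching rules}\label{sec:rules}

We first outline the construction. The feedback cancels the drift of $y_1$, so that the digits of $y_1$ can serve as a tape. Time is divided into short cycles. In a very small part of each cycle the feedback moves $y_1$ and $y_2$ over tiny distances. In doing so it records newly started trajectories and evaluates a circuit on the tape. During the rest of the cycle it carries the actuated coordinates, with the computed velocities, along thin disjoint tubes. Since the tubes are thin, most trajectories which start in the meantime are not disturbed before they are recorded.

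\subsection{Scales and cut-off functions}

In this section and the next we fix $\Pi$ and $\eps$ and set $P=LS/\eps$. Let $u^*=\Pi(t_0,y_0)$ and let $y^*$ be the corresponding state. Since $|u^*|\le S^2$, Lemma \ref{le:basic}(i) gives $|y^*|<R-1$ for $R=R_{S^2}+1$. Define
\[
\cK=[-R,R]^d,\qquad\Psi(t,y)=\int_0^{y_1}f_1(t,s,y_2,\dots,y_d)\,ds,\qquad a=f-BB^\top\nabla_y\Psi .
\]
Then $a_1\equiv0$. Choose $W\le P^C$ which bounds $|a|$ and $|D_{t,y}a|$ on $[0,1]\times\cK$, and which bounds $|(y^*)'|+2$ for all initial data.

Let $\delta$ be the power of two with $P^{-C_1}/2<\delta\le P^{-C_1}$, and set
\[
h=\delta^2,\qquad H=\delta^{C_2},\qquad\sigma=H^6,\qquad\eta=e^{-1/\sigma}.
\]
The integers $C_1,C_2$ depend only on $q$. Until the last line of Section \ref{sec:construction}, the generic constant $C$ does not depend on them. We take them so large that all expressions $P^C\delta$ and $\delta^{-C}\sqrt H$ which occur are as small as required. A quantity is called \emph{negligible} if it is bounded by $\sigma^{-C}e^{-\sigma^{-2}}$. Such a quantity is smaller than $\eta$.

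Let $\Sigma$ be the even polynomial of degree $2\sigma^{-6}+2$ defined by
\[
\Sigma'(s)=\int_0^{\sigma s}(1-z^2)^{\sigma^{-6}}dz\Big/\int_0^1(1-z^2)^{\sigma^{-6}}dz,\qquad\Sigma(1/\sigma)=1/\sigma .
\]
The denominator is at least $(\sigma^{-6}+1)^{-1}$, and the integrand is at most $e^{-\sigma^{-2}}$ on $[\sigma^2,1]$. Hence, on $[-1/\sigma,1/\sigma]$, the function $\Sigma'$ is increasing, $|\Sigma'|\le1$, and $0\le\Sigma(s)-|s|\le2\sigma$. Moreover, $\Sigma(s)-|s|$ and $\Sigma'(s)-\operatorname{sign}s$ are negligible when $\sigma\le|s|\le1/\sigma$.

The cut-off of an interval $[s_1,s_2]$ with margin $\rho\ge\sigma$ is
\[
Z(s)=\frac1{2\rho}\big(\Sigma(s-s_1+3\rho)-\Sigma(s-s_1+2\rho)-\Sigma(s-s_2-2\rho)+\Sigma(s-s_2-3\rho)\big).
\]
As long as the arguments of $\Sigma$ lie in $[-1/\sigma,1/\sigma]$, we have $|Z|\le1$ and $|Z'|\le2/\rho$. Further, $Z-1$ and $Z'$ are negligible on $[s_1-\rho,s_2+\rho]$, and $Z$ and $Z'$ are negligible outside $[s_1-4\rho,s_2+4\rho]$.

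Let $\tilde\Psi$ be obtained from $\Psi$ by multiplying each monomial by $\prod_jZ(y_j)$. Here $j$ runs over the state variables of that monomial, and $Z$ is the cut-off of $[-R,R]$ with margin 1. Then $\nabla_y(\tilde\Psi-\Psi)$ is negligible on $\cK$, and $|\nabla_y\tilde\Psi|\le P^C$ for $|y|_\infty\le1/(2\sigma)$.

\subsection{Rules and schedules}

We shall partition $[0,1]$ into \emph{phases} $[t',t'']$ of length $\tau=t''-t'\ge H$. To a phase we associate
\[
\chi(t)=\tfrac12\big(\Sigma'(t-t'-\sigma)-\Sigma'(t-t''+\sigma)\big)\in[0,1],\qquad\bar\chi=\int_{t'}^{t''}\chi\,dt\in[\tau-5\sigma,\tau].
\]
The function $\chi$ is negligible outside $(t',t'')$, and $1-\chi$ is negligible on $[t'+2\sigma,t''-2\sigma]$.

A \emph{box} $Q(t)$ of a phase is given by conditions $y_j\in I_j(t)$ for at most three indices $j$. Each $I_j(t)$ is a closed interval which translates with constant speed at most $W$ and lies in $[-2R,2R]$ during the phase. A box has a margin $\rho\in[H^5,H]$. We write $Q^k(t)$ for the box whose intervals are widened by $k\rho$ on both sides, and $\zeta_Q(t,y)$ for the product of the cut-offs of its intervals.

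A \emph{rule} for a coordinate $i\le m$ consists of a box which constrains $y_i$ with $|I_i|\le H$, a centre $c(t)\in I_i(t)$ which translates with $I_i$, and one of the following functions:
\begin{align*}
&\text{a \emph{trap}, for }i\ge2: &\phi&=4W\,\Sigma(y_i-c(t)),\\
&\text{a \emph{shift} by }s,\ |s|\le W\tau,\text{ for }i=1: &\phi&=-s\,(y_1-c(t))/\bar\chi,\\
&\text{a \emph{dilation} by }\lambda,\ |\log\lambda|\le1/H,\text{ for }i=1\text{ and constant }c: &\phi&=-(\log\lambda)(y_1-c)^2/(2\bar\chi).
\end{align*}
For shifts we take the midpoint of $I_1$ as centre. The \emph{weight} of a rule is $(1+|I_i|/\rho)(1+|\log\lambda|)$, where $\lambda=1$ for traps and shifts.

A \emph{schedule} is a partition into phases together with at most $H^{-C}$ rules. We require that, at each time of a phase, the boxes $Q^5(t)$ of different rules of this phase for the same coordinate are disjoint. A schedule defines the polynomial
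\begin{equation}\label{eq:v}
v=\beta\Big(\tilde\Psi+\sum_{\text{phases}}\ \sum_{\text{rules}}\chi\,\zeta_Q\,\phi\Big),
\end{equation}
from which we delete the monomials that contain none of $y_1,\dots,y_m$. A rule of the current phase is \emph{active} at $(t,y)$ if $y\in Q^1(t)$. The point $(t,y)$ is \emph{regular} if $y\in\cK$ and $y\notin Q^4(t)$ for every inactive rule of the current phase.

\begin{lemma}\label{le:schedule}
The polynomial \eqref{eq:v} belongs to $\cP_n$ for $n=\sigma^{-7}$ and has the following properties.
\begin{itemize}
\item[(i)] If the weights in a phase are at most $\varpi\ge1$, then $|U_v(t,y)|\le P^C\varpi$ in this phase for all $|y|_\infty\le1/(2\sigma)$.
\item[(ii)] At a regular point, $(F_v)_i=a_i-\chi\,\partial_i\phi+O(\eta)$. Here $\phi$ belongs to the active rule for the coordinate $i$, and $\phi=0$ if there is none.
\end{itemize}
\end{lemma}

\begin{proof}
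Each term of the double sum involves at most $3\le q+1$ state variables, and each term of $\tilde\Psi$ at most $q+1$. All terms have degree at most $C\sigma^{-6}$.

For $t\in[0,1]$ and $|y|_\infty\le1/(2\sigma)$, all arguments of $\Sigma$ lie in $[-1/\sigma,1/\sigma]$. All factors and their spatial derivatives are then bounded by $\sigma^{-C}$. Therefore the rules of other phases, and the rules with $y\notin Q^4(t)$, together contribute a negligible amount to $U_v$. At most one rule remains for each coordinate. On its box $Q^4$ we have $|y_i-c|\le|I_i|+4\rho\le5H$, and so
\[
|\partial_i\phi|\le CW(1+|\log\lambda|),\qquad|\phi|\le CW(1+|\log\lambda|)(|I_i|+\rho).
\]
Since $|\nabla_y\zeta_Q|\le C/\rho$, this proves (i). At a regular point the remaining rules are active, so $\zeta_Q-1$ and $\nabla_y\zeta_Q$ are negligible. As $\phi$ depends on no state variable other than $y_i$, (ii) follows.
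\end{proof}

\begin{lemma}\label{le:motion}
Suppose that a closed loop trajectory is regular on a part $[t',t]$ of a phase, and that one rule for the coordinate $i$ is active on all of it. Set $e=y_i-c$ and $\Theta(t)=\bar\chi^{-1}\int_{t'}^t\chi$.
\begin{itemize}
\item[(i)] For a trap, and for both signs, $\pm e(t)\le\max\{\pm e(t')-(t-t'),0\}+CW\sigma$.
\item[(ii)] For a shift, $y_1(t)=y_1(t')+s\Theta(t)+O(\eta)$, where $s\Theta(t)=s(t-t')/\tau+O(W\sigma)$.
\item[(iii)] For a dilation, $e(t)=\lambda^{\Theta(t)}e(t')+O((1+\lambda)\eta)$.
\item[(iv)] Assume that the weights in the phase are at most $C$. For a shift put $w=s/\tau$, and for a trap with $|e(t')|\le2H^5$ put $w=c'$. In both cases $\int_{t'}^t|y_i'-w|^2\le P^CH^5$.
\end{itemize}
\end{lemma}

Note that $\Theta(t'')=1$ exactly. Also $y_1'=O(\eta)$ at regular points where no rule for $y_1$ is active.

\begin{proof}
Since $a_1=0$, Lemma \ref{le:schedule}(ii) gives $y_1'=s\chi/\bar\chi+O(\eta)$ for a shift and $e'=(\log\lambda)\chi e/\bar\chi+O(\eta)$ for a dilation. This proves (ii), (iii), and (iv) for shifts.

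For a trap put $\tilde a(t)=a_i(t,y(t))-c'$, so that $|\tilde a|\le2W$. We always have $|e'|\le7W$. On $[t'+2\sigma,t''-2\sigma]$ we have
\begin{equation}\label{eq:trap}
e'=\tilde a-4W\Sigma'(e)+O(W\eta).
\end{equation}
On this interval $\pm e'\le-1$ whenever $\pm e\ge\sigma$, which gives (i). In the situation of (iv), Lemma \ref{le:schedule}(i) yields $|\tilde a'|\le P^C$, and (i) yields $|e|\le3H^5$. We multiply \eqref{eq:trap} by $e'$ and integrate over the part of $[t',t]$ where it holds:
\[
\int|e'|^2=\big[\tilde ae-4W\Sigma(e)\big]-\int\tilde a'e+O(W^2\eta)\le P^CH^5 .
\]
The remaining times contribute at most $CW^2\sigma$.
\end{proof}

\section{Construction of the feedback law}\label{sec:construction}

This section proves Theorem \ref{th:main}. The intervals $[kh,(k+1)h]$, $0\le k<1/h$, are called \emph{cycles}.

\subsection{From controls to velocities}

For each $1\le k<1/h$ there is a circuit $\cC_k$ of size at most $\delta^{-C}$ with the following property. Its input is the index of the cube of the grid $\delta\Z^d$ which contains $y_0$. Its outputs are vectors $w_l\in\delta\Z^m$ with $|w_l|_\infty\le W-1$, for $k\le l<1/h$. If $t_0\in((k-1)h,kh)$, then
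\begin{equation}\label{eq:vel}
|w_l-(x^*)'(t)|\le P^C\delta\qquad\text{for }t\in(lh,(l+1)h).
\end{equation}
Indeed, $k$ and the input determine the cell of $(t_0,y_0)$, so the circuit can evaluate $\Pi$ and obtain $u^*$, which is constant on each cycle. It then applies Euler's method with step $h$, starting from the centre of the cube at time $kh$ and working with $C\log(1/\delta)$ binary digits. As long as the Euler polygon lies in $\cK$, it solves \eqref{eq:state} with an additional forcing of size $P^Ch$. By Lemma \ref{le:basic}(ii) it stays within $P^C\delta$ of $y^*$, and hence in $\cK$. Rounding the first $m$ components of its slopes gives \eqref{eq:vel}.

Partition $\{1,\dots,m\}$ into \emph{blocks} of two or three consecutive indices. The first block contains 1 and 2. For each block $I$, list the possible restrictions of $w_l$ to $I$ as $w_I(D)$, $0\le D<M$, with repetitions allowed. Here $M$ is a power of two with $4\le M\le\delta^{-C}$. We let $\cC_k$ return the binary digits of these indices $D$.

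\subsection{Evaluation of the circuits on a tape}

Rewrite each $\cC_k$ with AND and XOR gates only, using one more input whose intended value is 1. If all inputs are zero, including this one, then all gates have value zero.

The \emph{nodes} are the inputs and gates of all $\cC_k$, together with one \emph{command node} $(l,I)$ for each cycle $l\ge1$ and each block $I$. Group $k$ consists of the nodes of $\cC_k$ in topological order, followed by the command nodes $(k,I)$, with that of the first block last. We number the nodes $1,\dots,G$, group after group, so that $G\le\delta^{-C}$. We also add a dummy node 0.

Each node $\nu$ has an integer \emph{content} $D_\nu$. An input or an XOR gate has value 1 if its content is 1. An AND gate has value 1 if its content is 2. In all other cases the value is 0. To \emph{fire} a node means two things. Its value is added to the content of each gate it feeds, once for each wire. Moreover, $2^j$ times its value is added to the content of $(l,I)$ whenever the node supplies the digit of weight $2^j$ of the index of $w_l|_I$. Command nodes and node 0 add nothing. Thus firing $\nu$ with content $D$ adds a number $A_{\nu,\nu'}(D)\in\{0,\dots,M-1\}$ to each later node $\nu'$.

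Suppose that the inputs of one circuit $\cC_k$ have their intended contents, that all other contents are zero, and that the nodes are fired in order. Then the other circuits add nothing. All contents stay in $\{0,\dots,M-1\}$, and each command node $(l,I)$ with $l\ge k$ contains the index of $w_l|_I$ when its turn comes.

Let $b=128M$. When $\nu$ is the next node to be fired, we call it \emph{current} and encode the contents by the \emph{tape}
\begin{equation}\label{eq:tape}
\vartheta=\sum_{\nu'\ge\nu}D_{\nu'}\,b^{-(\nu'-\nu+1)},\qquad\text{so that}\quad 0\le\vartheta<\frac1{128},\quad0\le\vartheta-\frac{D_\nu}b<\frac1{128b}.
\end{equation}

\subsection{The schedule}

For a vector $\xi\in[0,H)^d$, to be chosen later, let $X=(y-\xi)/H$. Boxes, centres, shifts and margins are now given in the coordinates $X$, unless $y$ is written explicitly. The notation $X_i\in z\pm s$ means $|X_i-z|\le s$. There is one rule for each $D\in\{0,\dots,M-1\}$ and for all integers $z,z'$ appearing in its description, as long as its intervals lie in $[-2R,2R]$ in the coordinates $y$.

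Cycle 0 is a single phase without rules. Each cycle $k\ge1$ consists of the \emph{short phases} 1--5 below, each of length $H$, followed by a \emph{travel phase}. The rules listed for short phases have fixed boxes with margin $\delta/(100b)$. If no rule is listed for a coordinate $2\le i\le m$ in a short phase, this coordinate is \emph{held}. This means that it is trapped at $H^2z$ on the box $X_i\in H^2z\pm H^2/10$, with margin $H^2/20$. All centres of traps in short phases belong to $H^2\Z$.

\begin{enumerate}
\item \emph{Capture.} Consider the conditions
\[
\mathrm{New}(z'):\ X_2\in z'+\tfrac12\pm(\tfrac12-\delta),\qquad\mathrm{Old}(z'):\ X_2\in z'\pm\tfrac\delta{10}.
\]
Trap $X_2$ at $z'+\frac12$ on $\mathrm{New}(z')$ and at $z'$ on $\mathrm{Old}(z')$. For $3\le i\le m$ trap $X_i$ at $z$ on $X_i\in z\pm(\frac12-\delta)$. Where $X_1\in z\pm(\frac12-\delta)$, dilate $X_1$ about $z$, by $b^{-G-2}$ on $\mathrm{New}(z')$ and by $H^{-4}$ on $\mathrm{Old}(z')$.

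\item \emph{Reading.} There is one phase for each $j=1,\dots,d$. For each integer $-1/\delta\le\iota<1/\delta$ take the box
\[
X_1\in z\pm\tfrac1{10},\qquad X_2\in z'+\tfrac12\pm\tfrac1{10},\qquad y_j\in[\iota\delta+h,(\iota+1)\delta-h].
\]
For $j\le2$ the conditions are intersected and empty boxes are omitted. On this box shift $X_1$ by the increment of \eqref{eq:tape} which writes the binary code of $\iota$ into the corresponding inputs of $\cC_k$. The current node is taken to be the one preceding group $k$. For $j=1$ the shift also writes the additional input 1.

\item \emph{Merging.} Trap $X_2$ at $z'$ on $X_2\in[z'-\frac1{10},z'+\frac6{10}]$.

\item \emph{Evaluation.} For each node $\nu$ of group $k$, in order, there are the following phases.
\begin{itemize}
\item[(a)] On $X_1\in z+\frac Db\pm\frac1{10b}$, $X_2\in z'\pm\frac1{10}$, trap $X_2$ at $z'+\frac Db$.
\item[(b)] On $X_1\in z\pm\frac1{10}$, $X_2\in z'+\frac Db\pm\frac1{10b}$, shift $X_1$ by
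\[
-\frac Db+\sum_{\nu'\ge\nu}A_{\nu-1,\nu'}(D)\,b^{-(\nu'-\nu+2)}.
\]
\item[(c)] On $X_1\in z\pm\frac1{10}$ dilate $X_1$ about $z$ by $b$. On $X_2\in z'\pm\frac1{10}$ trap $X_2$ at $z'$.
\item[(d)] This phase is present only if $\nu$ is a command node $(k,I)$. Let $i$ be the second index of $I$. On $X_1\in z+\frac Db\pm\frac1{10b}$, $X_i\in z'\pm\frac1{10}$, trap $X_i$ at $z'+DH^2$.
\end{itemize}

\item \emph{Compression.} On $X_1\in z\pm\frac1{10}$ dilate $X_1$ about $z$ by $H^4$.
\end{enumerate}

In each of these phases the boxes $Q^5$ for one coordinate are disjoint, by inspection of the intervals. The short phases of all cycles have total length at most $\delta^{-C}H$. The travel phase $[t',t'']$ therefore has length $\tau\in[h/2,h]$.

For the travel phase choose, for each block $I$ and each $D$, a vector $p_I(D)\in\Z^I$ with
\begin{equation}\label{eq:p}
|Hp_I(D)/\tau-w_I(D)|_\infty\le\delta .
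\end{equation}
Since $\delta\tau/H\ge M$, we can make the first components of $p_I(0),\dots,p_I(M-1)$ pairwise different. Note that $|p_I(D)|_\infty\le Wh/H\le1/H$. Let $e_I$ be the unit vector of the second index of $I$. For $z\in\Z^I$ define the \emph{track}
\[
c(t)=z+DH^2e_I+\frac{t-t'}\tau\,p_I(D).
\]
On the box $|X_I-c(t)|_\infty\le H^4$, with margin $H^4$, trap $X_i$ at $c_i(t)$ for each $i\in I\setminus\{1\}$. If $1\in I$, shift $X_1$ on this box by the first component of $p_I(D)$.

\begin{lemma}\label{le:tracks}
Two different tracks of the same block have distance at least $H^3/4$ in the norm $|\cdot|_\infty$ at all times.
\end{lemma}

\begin{proof}
Tracks with the same $D$ differ by a non-zero integer vector. Otherwise let $\Delta(t)$ be the difference of the tracks and $\bar p=p_I(D)-p_I(D')$. With subscripts denoting the first two components in the block,
\[
\bar p_1\Delta_2(t)-\bar p_2\Delta_1(t)\in\bar p_1(D-D')H^2+\Z .
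\]
We have $H^2\le|\bar p_1(D-D')H^2|\le2MH\le\frac12$. The left-hand side thus has modulus at least $H^2$. It is also at most $4|\Delta(t)|_\infty/H$.
\end{proof}

Since $H^3/4>12H^4$, the boxes $Q^5$ of a travel phase are disjoint for each coordinate. We have therefore defined a schedule. Let $v$ be its polynomial \eqref{eq:v}.

The weights equal 3 in the travel phases and are at most $\delta^{-C}\log(1/H)$ in the short phases. Put $\bar U(t)=\max\{|U_v(t,y)|:|y|_\infty\le1/(2\sigma)\}$. Lemma \ref{le:schedule}(i) gives
\begin{equation}\label{eq:energy}
\bar U\le P^C\ \text{ outside the short phases},\qquad\int_{\text{short phases}}\bar U^2dt\le\delta^{-C}H\log^2(1/H)\le\delta^2 .
\end{equation}
Hence $\norm{\bar U}_{L^2}\le E$ for an integer $E\le P^C$. As $R_E\le1/(2\sigma)$, we obtain $v\in\cA_n$ with $n=\sigma^{-7}$, for every choice of $\xi$.

\subsection{Good initial data}

Let $t_0\in((k-1)h,kh)$, and let $\hat y$ solve $\hat y'=a(t,\hat y)$, $\hat y(t_0)=y_0$, on $[t_0,kh]$. This trajectory stays within $Wh$ of $y_0$ and does not depend on $\xi$. We count cycle 0 as a travel phase, and call $(t_0,y_0)$ \emph{good} if the following conditions hold.
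\begin{itemize}
\item[(G1)] $k<1/h$, and $t_0$ lies in the travel phase of cycle $k-1$.
\item[(G2)] Each component of $y_0$ has distance at least $4Wh$ from $\delta\Z$.
\item[(G3)] $\hat y$ avoids all boxes $Q^5$ of that travel phase.
\item[(G4)] The point $\hat y(kh)$ satisfies $\mathrm{New}(z')$ for some $z'$, and $\operatorname{dist}(X_i,\Z)\le\frac12-\delta$ for all $i\le m$ with $i\ne2$.
\end{itemize}
Condition (G1) fails on a set of $\mu$-measure at most $h+\delta^{-C}H$. Condition (G2) fails on a set of $\mu$-measure at most $8dW\delta$.

Now fix $(t_0,y_0)$ satisfying (G1) and let $\xi$ be uniformly distributed. Then (G4) fails with probability at most $2m\delta$. Suppose that $\hat y$ meets a box $Q^5$ belonging to $I$ and $D$. Then, in the first two components of the block and modulo $\Z^2$, the point $\xi/H$ lies within $CH^4$ of the curve
\[
t\mapsto\hat y_I(t)/H-DH^2e_I-\frac{t-t'}\tau\,p_I(D).
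\]
This curve is independent of $\xi$ and has length at most $C/H$. The event therefore has probability at most $CH^3$, and (G3) fails with probability at most $CmMH^3$. By Fubini's theorem we can fix $\xi$ such that
\begin{equation}\label{eq:bad}
\mu(\text{initial data which are not good})\le P^C\delta .
\end{equation}

\begin{prop}\label{pr:track}
For good initial data the closed loop trajectory stays in $\cK$, and
\[
\norm{u_v(t_0,y_0)-u^*}_{L^2(t_0,1)}\le P^C\delta .
\]
\end{prop}

\begin{proof}
We argue up to the first time $t_1$ at which $y$ reaches $\partial\cK$, with $t_1=1$ if there is none.

\emph{Before cycle $k$.} As long as $y$ avoids the boxes $Q^4$, it satisfies $y'=a(t,y)+O(\eta)$ componentwise, and hence $|y-\hat y|\le P^C\eta$. By (G3) it avoids them up to time $kh$.

\emph{The nominal motion.} We next follow the phases using Lemma \ref{le:motion} without its error terms. A trapped coordinate then stays between its starting point and the centre. In a short phase it reaches the centre, because the distance in the coordinates $y$ is less than $H$.

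By (G4), the capture phase of cycle $k$ brings $X_2$ to a half-integer and $X_3,\dots,X_m$ to integers. It brings $X_1$ within $b^{-G-2}$ of an integer $z$. Thus $X_1=z+\vartheta$, with all contents equal to zero, up to a remainder. Later this remainder is multiplied by $b$ at most $G$ times, and it is compressed and expanded together with the tape. It therefore perturbs $\vartheta$ by at most $b^{-2}$. Since $\frac1{128b}+b^{-2}<\frac1{10b}$, it does not affect membership in the boxes used below.

During the reading phases every $y_j$ is within $3Wh$ of its initial value. By (G2) the correct index $\iota$ is read, so the inputs of $\cC_k$ receive their intended contents. Merging then brings $X_2$ to an integer.

By \eqref{eq:tape}, phase 4(a) copies the content of the current node $\nu-1$ into $X_2$. Phase 4(b) fires this node and removes it from the tape. Phase 4(c) makes $\nu$ current and resets $X_2$. If $\nu=(k,I)$, phase 4(d) adds $DH^2$ to the second coordinate of $I$, where $w_I(D)=w_k|_I$. This coordinate is then held until the travel phase. For the first block this is so because its command node is the last of the group.

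After compression, $X_1$ is within $H^4/100$ of an integer. Each block thus starts the travel phase in the box of a track with the correct $D$, and it follows this track. At the end, the coordinates $X_i$ with $2\le i\le m$ are integers up to the offsets $DH^2$, and $X_1$ is an integer plus the compressed tape.

In every later cycle the trajectory therefore satisfies $\mathrm{Old}(z')$ for some $z'$. The capture phase undoes the compression and removes the offsets. The trajectory is outside all boxes $Q^5$ of the shifts in the reading phases, and merging does not move it. Evaluation, compression and travel proceed as before. Consequently, in each cycle $l\ge k$, the block $I$ follows a track with $w_I(D)=w_l|_I$.

\emph{The error terms.} The errors in Lemma \ref{le:motion}(i) are at most $CW\sigma$. They do not accumulate, because each of $y_2,\dots,y_m$ is trapped in every phase. The same bound holds for the lag of a shift behind its track, and this lag vanishes at the end of the phase.

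The other errors in $y_1$ are at most $CH^{-4}\eta$ in each of at most $\delta^{-C}$ phases. Later dilations amplify them by at most $H^{-4}b^G\le H^{-4}e^{1/H}$. Their total is at most $H^{-C}e^{1/H}\eta<\sigma$.

Thus all errors are smaller than $H^5/2$, which is half the smallest margin in the coordinates $y$. The nominal motion stays in the boxes $Q$ of the rules that it uses, and outside the boxes $Q^5$ of all other rules. Hence the true trajectory has no first time at which it leaves one of the former boxes $Q^1$ or meets one of the latter boxes $Q^4$. It is therefore regular, and Lemma \ref{le:motion} applies in every phase up to $t_1$.

\emph{The control.} In the travel phases of the cycles $l\ge k$ we combine Lemma \ref{le:motion}(iv), \eqref{eq:p} and \eqref{eq:vel}. On $(t_0,kh)$, whose length is at most $\delta^2$, and in the short phases we use \eqref{eq:energy}. This gives
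\[
\norm{x'-(x^*)'}_{L^2(t_0,t_1)}^2\le P^C\big(\delta^2+H^5/h\big)\le P^C\delta^2 .
\]
By Lemma \ref{le:basic}(iii), $|y-y^*|\le P^C\delta<1$ on $[t_0,t_1]$. Since $|y^*|<R-1$, the trajectory does not reach $\partial\cK$, so $t_1=1$. The same lemma gives the bound for the control.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For all initial data, $u_v$ and $u^*$ have $L^2$ norm at most $P^C$. Proposition \ref{pr:track} and \eqref{eq:bad} give $\int\norm{u_v-u^*}_{L^2}d\mu\le P^C\delta$. Lemma \ref{le:basic}(iv) then gives $|\cJ(v)-\cJ(\Pi)|\le P^C\delta$. Both bounds are at most $\eps$ if $C_1$ is large. Finally, $n=\delta^{-42C_2}\le(2P^{C_1})^{42C_2}$, which has the asserted form.
\end{proof}

\section{The converse and finite training sets}\label{sec:converse}

In this section $P=Ldn/\eps$.

\begin{lemma}\label{le:markov}
Let $v=v_\theta\in\cP_n$ and $\norm v_E\le E\le n$. On $[0,1]\times\overline\Omega_E$, all partial derivatives of order $j\ge0$ of $U_v$ and $F_v$ are bounded by $P^{C(j+1)}$. Moreover $|\theta|_1\le\exp(P^C)$.
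\end{lemma}

\begin{proof}
A polynomial $p$ of degree at most $n$ satisfies $\max_{[0,1]}|p|\le(n+1)\norm p_{L^2(0,1)}$, as its Legendre expansion shows. Applied in $t$, this gives the case $j=0$. On an interval of length at least 1, Markov's inequality states that $\max|p'|\le2(\deg p)^2\max|p|$. Repeated application gives the general case. The coefficients of $v$ are read off from the derivatives of $\beta U_v$ at the origin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
By Lemma \ref{le:markov}, each control $u_v(t_0,y_0)$ is bounded by $P^C$ and is $P^C$-Lipschitz in time. We extend it to $[0,t_0]$ by its value at $t_0$.

Let $N$ be a power of two. In each cell take as representative the lower corner plus a common offset in $(0,1/N)^{d+1}$. The mean of $\cV(\cdot,\cdot,v)$ over the representatives, averaged over the offset, equals $\cJ(v)$. We fix an offset for which this mean is at most $\cJ(v)$.

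Suppose that a solver returns on each cell the control of the representative, sampled at the times $l/N$ with error at most $2/N$ in each component. The bounds above and Lemma \ref{le:basic}(iv) give $\cJ(\Pi)\le\cJ(v)+P^C/N$. Here we use that changing the initial time by at most $1/N$ changes the state and the running cost by at most $P^C/N$. We choose $N\le P^C$ so large that the error is at most $\eps$ and the values lie in $[-N,N]$.

It remains to compute these samples. By Lemma \ref{le:markov} and Taylor's formula, $F_v$ is bounded by $P^C$ on a complex neighbourhood of radius $P^{-C}$ of $[0,1]\times\overline\Omega_E$. Solutions starting in the neighbourhood of half this radius are therefore holomorphic, and bounded by $P^C$, on a time disc of radius $P^{-C}$. For steps shorter than half the radius of this disc, the Taylor method of order $k$ has local error at most $P^C2^{-k}$. It needs $P^C$ steps, and by Gronwall's inequality the errors are amplified by at most $\exp(P^C)$.

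Hence, for some $k\le P^C$, the required accuracy is reached when the offset, the coefficients of $f$ and $U_v$, and the state after each step are rounded to $k$ binary places. Within a step, the Taylor coefficients are computed exactly by multiplying truncated power series. The coefficient of order $j\ge1$ has a denominator dividing $j!\,2^{kj(n+q+1)}$, and its modulus is bounded by Cauchy's estimate. Thus all numbers have $P^C$ digits, and the computation takes $P^C$ bit operations. Storing the rounded data in the circuit gives a solver of size $P^C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sample}]
Consider one of the $n$ balls $\{\norm v_E\le E\}$. On it $0\le\cV\le P^C$. By Lemma \ref{le:markov}, Gronwall's inequality and Lemma \ref{le:basic}(iv), the map $v\mapsto\cV(t_0,y_0,v)$ is Lipschitz for $\norm\cdot_E$ with constant $\exp(P^C)$, uniformly in $(t_0,y_0)$.

The ball has an $s$-net with at most $(1+2E/s)^{\dim\cP_n}$ elements. By \eqref{eq:dim} there is thus a subset of $\cA_n$ with at most $\exp(P^C)$ elements whose cost functions approximate every $\cV(\cdot,\cdot,v)$, $v\in\cA_n$, uniformly within $\eps/16$. By Hoeffding's inequality, the probability that the empirical mean deviates from $\cJ$ by more than $\eps/8$ for one of them is at most
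\[
2\exp\big(P^C-N_s\eps^2P^{-C}\big)\le\kappa .
\]
Outside this event the deviation is at most $\eps/4$ on all of $\cA_n$. By Lemma \ref{le:markov} the penalty lies in $[0,\eps/2]$ on $\cA_n$. Comparing $\hat v$ with a minimizer of $\cJ$ proves the claim.
\end{proof}

\section{Examples}\label{sec:examples}

In each example we exhibit a solver. The conclusion then follows from Theorem \ref{th:main}, and Theorem \ref{th:sample} bounds the size of the training set.

\subsection{Linear dynamics with convex costs and several targets}

\begin{prop}
Let Hypothesis \ref{hyp} hold and let $f$ be affine in $y$. Let $g=\min_{1\le k\le K}g_k$ with $K\le L$. Assume that $\ell$ and the $g_k$ are polynomials of degree at most $q$, convex in $y$, with coefficients in $[-L,L]$. Then for each $\eps\in(0,1)$ there is $n\le(Ld/\eps)^C$ with $\min_{\cA_n}\cJ\le\cJ^*+\eps$.
\end{prop}

\begin{proof}
Consider the problem with terminal cost $g_k$. Comparison with $u=0$ and Lemma \ref{le:basic}(i) bound its optimal state by $(Ld)^C$. The adjoint equation inherits the bound \eqref{eq:osl} in reversed time. By the maximum principle, the optimal control is therefore bounded by $(Ld)^C$ and is Lipschitz with such a constant. So it suffices to minimize, from the lower corner of each cell, over step functions with $N\le(Ld/\eps)^C$ steps and values in a cube of side $(Ld)^C$.

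This is a convex problem whose diameter and Lipschitz constant are at most $(Ld/\eps)^C$. Euler's method gives its values and gradients with accuracy $\eps'$ in $(LdN/\eps')^C$ operations. The projected gradient method with averaged iterates thus reaches accuracy $\eps/4$ in $(Ld/\eps)^C$ bit operations. The solver runs it for every $k$ and returns the best result.
\end{proof}

For $K\ge2$ the value function is in general not differentiable.

\subsection{Multi-agent control with unassigned targets}

Consider $N_a$ agents with positions $y^{(i)}\in\R^2$ and controlled velocities. Thus $d=m=2N_a$ and $f=0$. Let $\ell=0$, $\beta=1$ and
\[
g(y)=\frac12\min_{\pi}\sum_{i=1}^{N_a}|y^{(i)}-z^{(\pi(i))}|^2,
\]
where the targets $z^{(i)}$ lie in $[-1,1]^2$ and $\pi$ runs over all permutations. Hypothesis \ref{hyp} holds with $q=2$ and $L$ of order $d$. The value function $V=g/(2-t)$ is, at each time, a minimum of $N_a!$ quadratic functions.

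If $\pi$ is a best assignment for $y_0$, the constant control $u^{(i)}=(z^{(\pi(i))}-y_0^{(i)})/(2-t_0)$ is optimal. The Hungarian method \cite{Kuhn} finds a best assignment for rounded data in polynomial time. Hence $(N_a/\eps)^C$ monomials suffice for an $\eps$-optimal averaged cost.

\subsection{An exponential gap between approximation and learning}

\begin{prop}\label{pr:gap}
Let $d\ge m=2$, $f=0$, $\beta=1$, and
\[
g(y)=1+\cos\Big(\pi\sum_{j=1}^dy_j\Big),\qquad\ell(y)=\pi^2\sin^2\Big(\pi\sum_{j=1}^dy_j\Big).
\]
\begin{itemize}
\item[(i)] Every polynomial $v(t,y)$ with at most $2^{d-2}$ monomials, of any degree, satisfies
\[
\norm{U_v-U_V}_{L^2(\mu)}^2\ge\tfrac12\norm{U_V}_{L^2(\mu)}^2=\pi^2/2 .
\]
\item[(ii)] For each $\eps\in(0,1)$ there are $n\le(d/\eps)^C$ and $v\in\cA_n$ with $\cJ(v)\le\cJ^*+\eps$. This $v$ has at most $(d/\eps)^C$ monomials.
\end{itemize}
\end{prop}

\begin{proof}
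Since $\ell=\frac12|B^\top\nabla g|^2$, we have
\[
J(t_0,y_0,u)=g(y_0)+\frac12\int_{t_0}^1|u+B^\top\nabla g(y)|^2dt .
\]
Hence $V=g$, and both components of $U_V$ equal $\pi\sin(\pi s)$ with $s=\sum_jy_j$. Along optimal trajectories $s'=2\pi\sin(\pi s)$. Euler's method for this scalar equation gives a solver of size $(d/\eps)^C$ with excess cost at most $\eps/2$. Hypothesis \ref{hyp} holds with $q=2$ and $L$ of order $\sqrt d$, so (ii) follows.

For (i) we expand
\[
\sin(\pi s)=\sum_{I\subset\{1,\dots,d\},\ |I|\text{ odd}}\pm\prod_{j\in I}\sin(\pi y_j)\prod_{j\notin I}\cos(\pi y_j).
\]
Split $L^2(\mu)$ into $2^d$ orthogonal subspaces according to the parity in each $y_j$. The $2^{d-1}$ terms above have equal norms and lie in different subspaces. Each monomial lies in a single subspace. Each component of $U_v$ has at most $2^{d-2}$ monomials, so its projection vanishes on at least half of the subspaces occupied by $\sin(\pi s)$.
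\end{proof}

For this problem the error bound of \cite{KV} does not become small with $2^{d-2}$ monomials, and neither does the error of a least squares fit of the optimal feedback. The optimal value of the learning problem approaches $\cJ^*$ with polynomially many.

\section{Conclusion}

Under Hypothesis \ref{hyp}, feedback laws from a fixed sparse space of monomials attain the same averaged costs as arbitrary open loop algorithms, up to a prescribed error and polynomial factors in size. In this setting the curse of dimensionality for the polynomial learning problem is a property of the open loop problem. It is not governed by how well polynomials approximate the value function. It remains open which parts of this equivalence survive under noise or with a single control, and when gradient methods find nearly optimal coefficients.

\begin{thebibliography}{99}\small

\bibitem{ABDM} B. Adcock, S. Brugiapaglia, N. Dexter, S. Moraga. Learning smooth functions in high dimensions: from sparse polynomials to deep neural networks. arXiv:2404.03761, 2024.

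\bibitem{AB} S. Arora, B. Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.

\bibitem{AKK} B. Azmi, D. Kalise, K. Kunisch. Optimal feedback law recovery by gradient-augmented sparse polynomial regression. arXiv:2007.09753, 2020.

\bibitem{BGP} O. Bournez, D. S. Gra\c{c}a, A. Pouly. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. \emph{J. ACM} 64, 2017. arXiv:1609.08059.

\bibitem{Branicky} M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.} 138, 1995.

\bibitem{BG} Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. Partial Differential Equations} 16, 2003.

\bibitem{CMP} R. Cardona, E. Miranda, D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. arXiv:2104.04356, 2021.

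\bibitem{DLM} J. Darbon, G. P. Langlois, T. Meng. Overcoming the curse of dimensionality for some Hamilton-Jacobi partial differential equations via neural network architectures. \emph{Res. Math. Sci.} 7, 2020.

\bibitem{GH} P. Grohs, L. Herrmann. Deep neural network approximation for high-dimensional parabolic Hamilton-Jacobi-Bellman equations. arXiv:2103.05744, 2021.

\bibitem{GKKS} L. Gr\"une, K. Kleinberg, T. Kruse, M. Sperl. Convexity and strict convexity for compositional neural networks in high-dimensional optimal control. arXiv:2511.05339, 2025.

\bibitem{KG} W. Kang, Q. Gong. Neural network approximations of compositional functions with applications to dynamical systems. arXiv:2012.01698, 2020.

\bibitem{KBK} A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.

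\bibitem{Kuhn} H. W. Kuhn. The Hungarian method for the assignment problem. \emph{Naval Res. Logist. Quart.} 2, 1955.

\bibitem{KV} K. Kunisch, D. V\'asquez-Varas. Optimal polynomial feedback laws for finite horizon control problems. arXiv:2302.09878, 2023.

\bibitem{KV2} K. Kunisch, D. V\'asquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981, 2023.

\bibitem{KV3} K. Kunisch, D. V\'asquez-Varas. Convergence of machine learning methods for feedback control laws: averaged feedback learning scheme and data driven methods. arXiv:2407.18403, 2024.

\bibitem{KVW} K. Kunisch, D. V\'asquez-Varas, D. Walter. Learning optimal feedback operators and their polynomial approximation. arXiv:2208.14120, 2022.

\bibitem{KW1} K. Kunisch, D. Walter. Semiglobal optimal feedback stabilization of autonomous systems via deep neural network approximation. arXiv:2002.08625, 2020.

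\bibitem{KW2} K. Kunisch, D. Walter. Optimal feedback control of dynamical systems via value-function approximation. arXiv:2302.13122, 2023.

\bibitem{Moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64, 1990.

\bibitem{RZ} D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.} 65, 2023.

\bibitem{SA} N. R. Sandell, M. Athans. Solution of some nonclassical LQG stochastic decision problems. \emph{IEEE Trans. Automat. Control} 19, 1974.

\bibitem{SS} H. T. Siegelmann, E. D. Sontag. Analog computation via neural networks. \emph{Theoret. Comput. Sci.} 131, 1994.

\bibitem{SSKG} M. Sperl, L. Saluzzi, D. Kalise, L. Gr\"une. Separable approximations of optimal value functions and their representation by neural networks. arXiv:2502.08559, 2025.

\bibitem{Utkin} V. I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

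\end{thebibliography}

\end{document}
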